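# Convergence Conditions for a Simplicial Algorithm for the Nonlinear Stationary Point Problem on an Arbitrary Polyhedron

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Dai, van der Laan, Talman and Yamamoto constructed a path from an arbitrary point of a pointed polyhedron. It leads to a stationary point if the function satisfies a recession condition, or if the problem is linear, copositive plus and solvable. We derive both results from one convergence theorem for continuous functions on an arbitrary polyhedron. The theorem admits solutions at infinity, provided they stay near a cone of directions that behave like Lagrange multipliers and an error bound holds.

We then treat polynomial functions of any degree that are monotone at infinity on an open convex set containing the polyhedron. Such functions need not be monotone. For them, the algorithm converges under all constant perturbations orthogonal to the multiplier cone if and only if all the perturbed problems are solvable. This happens if and only if an explicit system of concave inequalities is consistent and satisfies Abadie's constraint qualification. Finally, for functions of degree at most two, the algorithm converges on every subpolyhedron if and only if the problem is solvable on every half line in the polyhedron.

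## 1. Introduction

Throughout, $K=\{x\in R^n\mid A^tx\le b\}$ is a nonempty polyhedron, which may contain lines, and $C=\{r\mid A^tr\le0\}$ is its recession cone. Given a continuous function $f$ from $K$ to $R^n$, we look for a stationary point of $f$ on $K$, that is, a point $x\in K$ with

$$(z-x)^tf(x)\ge0\quad\text{for all }z\in K.$$

For pointed $K$ and continuously differentiable $f$, Dai, van der Laan, Talman and Yamamoto [DLTY] define a path $S$ from an arbitrary point of $K$ and follow it approximately by a simplicial algorithm. Their main result is Lemma 5.3, with Theorem 6.4 as its version for Cartesian products. Under a regular value assumption, it says that $S$ is bounded, and so ends at a solution, whenever the following holds.

(I) For every $x\in K$ outside some bounded set there is a nonzero $r\in C$, orthogonal to the normals of the constraints binding at $x$, with $r^tf(x)\ge0$.

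A separate argument, their Lemma 7.3, covers $f(x)=Qx+q$ with $Q$ copositive plus on $C$. In that case the path finds a solution whenever there is one.

We prove three results. Theorem 3.4 is a convergence theorem that needs no pointedness, differentiability or regular value, and whose hypothesis is strictly weaker than (I). Theorem 6.3 carries the copositive plus result over to polynomial functions of any degree that are monotone at infinity on an open convex set containing $K$. It gives a condition that is necessary and sufficient for convergence under a specified subspace of constant perturbations. When the condition fails, one of the perturbed problems has no solution, so no other algorithm could solve them all. Theorem 7.2 shows that for functions of degree at most two, it suffices to check an inequality on each half line separately, without any uniformity.

Two other convergence conditions are in common use. The first goes back to Karamardian [K] and Moré [Mo]. The second, the absence of solutions at infinity, is the hypothesis of the homotopy methods of [XYFD] and [ZY].

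(II) There is a bounded set $Z\subset K$ such that every $x\in K$ outside some bounded set satisfies $(x-z)^tf(x)\ge0$ for some $z\in Z$.

(III) There is no sequence $x^k\in K$ with $\|x^k\|\to\infty$ such that, for each $z\in K$, $(x^k-z)^tf(x^k)\le0$ for all large $k$.

Theorem 3.4 contains (I), (II) and (III), and it applies to problems for which all three fail. Like them, it works by showing that every distant point can be compared favourably with a point on a lower level, in the sense of [E1] and [BHS]. That abstract property is a restatement of what has to be proved, and we do not weaken it.

The linear theory was developed further in [DT], [CF1] and [CF2], including polyhedra with lines and matrix classes that we do not consider. For polynomial functions, the copositivity theorems of [G] and [Hi] give compact solution sets, whereas the solution sets in Theorem 6.3 may be unbounded. Megiddo [Me] showed that feasibility does not imply solvability even for a monotone quadratic function. Theorem 6.3 identifies the obstruction in his example as the only one within our class. Related results for minimization are the theorems of Frank–Wolfe type for quadratic [FW], [E2], cubic [ABS] and convex polynomials [BK], [SSW]. Our functions need not be gradients.

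Section 2 describes the path and the algorithm on an arbitrary polyhedron. Section 3 proves the convergence theorem, and section 4 applies it to Cartesian products. Section 5 determines the structure of polynomial functions that are monotone at infinity, and section 6 derives the necessary and sufficient condition. Section 7 deals with linear and quadratic problems.

## 2. Path Following Technique

We write $a_i$ for the columns of $A$ and $N(x,K)$ for the outward normal cone to $K$ at $x$. Two facts on polyhedra will be used repeatedly.

The first is Hoffman's bound [Ho]. The distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

For the second, let $x^k\in K$, $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to r$. Then $r\in C$, and for fixed $0<\theta<1$ and all large $k$,

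$$x^k-sr\in K\quad\text{for }0\le s\le\theta\|x^k\|. \tag{2.1}$$

Indeed, a constraint with $a_i^tr=0$ is unaffected. If $a_i^tr<0$, then $a_i^t(x^k-\theta\|x^k\|r)\to-\infty$.

Let $h=-A\gamma$ for a strictly positive vector $\gamma$. Let the columns of $B$ be a basis of $\{r\mid A^tr=0\}$, and put

$$\varphi(x)=h^tx+\|B^tx\|_1,\qquad K(t)=\{x\in K\mid\varphi(x)\le t\}.$$

If $K$ is pointed, then $\varphi(x)=h^tx$, as in [DLTY]. In general $\varphi$ is convex, piecewise linear, positively homogeneous, and positive on $C\setminus\{0\}$. Hence it grows at least linearly on $K$, and $K(t)$ is a polytope. The subgradients $\eta\in\partial\varphi(x)$ lie in a fixed bounded set. They satisfy $\eta^tx=\varphi(x)$ and $\eta^tz\le\varphi(z)$ for all $z$.

A point $x\in K(t)$ is stationary on $K(t)$ exactly when

$$-f(x)-\alpha\eta\in N(x,K)\quad\text{for some }\eta\in\partial\varphi(x)\text{ and }\alpha\ge0, \tag{2.2}$$

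with $\alpha=0$ unless $\varphi(x)=t$. We call $x\in K$ an *outer point* if (2.2) holds with $\alpha>0$. From (2.2) we get

$$(x-z)^tf(x)\le-\alpha\eta^t(x-z)\le-\alpha(\varphi(x)-\varphi(z))\quad\text{for all }z\in K. \tag{2.3}$$

Beyond the artificial hyperplane $h^tx=h_0$ of [DLTY], every point of $S$ other than its end point is an outer point. So $S$ is bounded as soon as the outer points are.

To describe the algorithm, choose a starting point $w\in K$ and a number $h_0>\max\{0,\varphi(w)\}$. Consider the expanding polytopes

$$P(s)=w+s(K(h_0)-w)\quad(0\le s\le1),\qquad P(s)=K(sh_0)\quad(s\ge1).$$

Let $\bar f$ be the piecewise linear approximation of $f$ on a locally finite triangulation of $K$. The algorithm follows stationary points of $\bar f$ on $P(s)$. For pointed $K$ this is the construction of [DLTY], and the part $s\ge1$ goes back to Eaves [E1].

Let $\pi(v,s)$ be the Euclidean projection of $v$ on $P(s)$. As in [R2], define

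$$\Phi(v,s)=\bar f(\pi(v,s))+v-\pi(v,s).$$

If $\Phi(v,s)=0$, then $x=\pi(v,s)$ is a stationary point of $\bar f$ on $P(s)$. Only the right-hand side of the inequalities defining $P(s)$ depends on $s$, and it does so piecewise linearly. Thus $\pi$ and $\Phi$ are continuous and piecewise linear. We subdivide $R^n\times[0,\infty)$ into cells on which $\Phi$ is affine and which do not cross integer levels of $s$. The following theorem is standard [E3].

THEOREM 2.1. Let $\Phi:R^n\times[0,J]\to R^n$ be continuous, and affine on each cell of a locally finite polyhedral subdivision. Suppose that $\Phi(\cdot,0)$ is a translation and that the set where $\|\Phi\|\le1$ is bounded. Then lexicographic pivoting from the zero of $\Phi(\cdot,0)$ traces, in finitely many steps, a path of zeros ending on the level $s=J$.

Our map satisfies these hypotheses for every integer $J\ge1$. The algorithm follows the path and stops after the first step at which

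$$\rho(x)=\operatorname{dist}(-f(x),N(x,K))\le\varepsilon .$$

We say that the algorithm *converges* if for every $w$ and $h_0$ there is a bounded set with the following property. For each $\varepsilon>0$ and every triangulation of sufficiently small mesh, the algorithm stops after finitely many steps without leaving that set. As $\varepsilon\to0$, the outputs then have cluster points. Each of these is a stationary point of $f$ on $K$, because $N(\cdot,K)$ has a closed graph.

LEMMA 2.2. If the set of outer points is bounded, the algorithm converges.

Proof. Choose an integer $J\ge1$ such that $t=Jh_0$ exceeds $\varphi$ at every outer point. Unless it stops earlier, the algorithm reaches $s=J$ in finitely many steps without leaving $K(t)$.

Suppose that, for a sequence of triangulations with mesh tending to zero, the points $x^k$ reached in this way have $\rho(x^k)>\varepsilon$. They satisfy (2.2) for the approximations $\bar f_k$, with some $\alpha_k$ and $\eta^k$. Since $\bar f_k(x^k)-f(x^k)\to0$, we have $\liminf\alpha_k>0$. Hence $\varphi(x^k)=t$ for large $k$. Inequality (2.3) for $\bar f_k$ with $z=w$ shows that $\alpha_k$ is bounded. A cluster point of $x^k$ is therefore an outer point with $\varphi=t$, a contradiction. //

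## 3. Convergence Condition

DEFINITION 3.1. A sequence $x^k\in K$ with $\|x^k\|\to\infty$ is *critical* if

(1) for each bounded $Z\subset K$ and all large $k$, $(x^k-z)^tf(x^k)<0$ for every $z\in Z$,

(2) $r^tf(x^k)<0$ whenever $r\in C$, $x^k-r\in K$ and $\varphi(x^k-r)<\varphi(x^k)$.

By (2.3), a sequence of outer points going to infinity is critical. Each of (II) and (III) rules out property (1). For pointed $K$, condition (I) rules out property (2), as one sees by scaling down its vector $r$. We shall allow critical sequences in certain directions.

DEFINITION 3.2. A cone $M\subset C$ generated by vectors $r_1,\dots,r_l$ is a *multiplier cone* if there is a $\kappa>0$ such that, for all $p,z\in K$, $r\in M$ and $x=p+r$,

$$r^tf(x)\ge r^tf(p) \tag{3.1}$$

and

$$(x-z)^t(f(x)-f(p))\ge\kappa\, r^t(f(z)-f(x))\quad\text{whenever the right side is positive.} \tag{3.2}$$

The model is the cone of Lagrange multipliers in a Karush-Kuhn-Tucker system; see section 4. With $M$ we associate

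$$\Omega=\{z\in K\mid r_j^tf(z)\ge0\text{ for all }j\},\qquad e(x)=\max\{0,-r_1^tf(x),\dots,-r_l^tf(x)\}.$$

Every stationary point lies in $\Omega$. A set is called *$M$-bounded* if it is contained in $U+M$ for some bounded $U\subset K$.

CONDITION 3.3. There is a multiplier cone $M$ with $\Omega\ne\emptyset$ such that

(a) every critical sequence is $M$-bounded,

(b) on each $M$-bounded set on which $e$ is bounded, $\operatorname{dist}(x,\Omega)\le\beta e(x)$ for some constant $\beta$.

For $M=\{0\}$ the condition says only that no critical sequence exists. It is therefore implied by (II), by (III), and for pointed $K$ by (I). The next proof adapts the familiar argument by which an error bound yields an exact penalty.

THEOREM 3.4. Under Condition 3.3 the set of outer points is bounded and the algorithm converges.

Proof. Suppose that a sequence of outer points $x$ goes to infinity. We omit the index, and $\beta_1,\beta_2,\dots$ denote positive constants independent of it. By (a), $x=p+r$ with $p\in K$ bounded and $r\in M$. Thus $\|r\|\to\infty$.

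Both $x+r$ and $x-r$ lie in $K$, so $r$ is orthogonal to $N(x,K)$. Also $\eta^tr=\varphi(x)-\eta^tp$, and $\varphi$ grows at least linearly on $K$. Far enough in the sequence, (2.2) therefore gives

$$-r^tf(x)=\alpha\eta^tr\ge\beta_1\alpha\|r\|. \tag{3.3}$$

By (3.1) the left side is at most $\|r\|\,\|f(p)\|$. Hence $\alpha$ is bounded.

Taking $z=x+r_j$ in (2.3) gives $-r_j^tf(x)\le\alpha\eta^tr_j$, so $e(x)\le\beta_2\alpha$. By (b) there is a $z\in\Omega$ with $\|x-z\|\le\beta_3\alpha$. Since $r^tf(z)\ge0$, inequalities (3.3), (3.2) and (2.3) yield

$$\kappa\beta_1\alpha\|r\|\le(x-z)^t(f(x)-f(p))\le(\alpha\|\eta\|+\|f(p)\|)\,\|x-z\|\le\beta_4\alpha .$$

As $\alpha>0$, this bounds $\|r\|$, a contradiction. Lemma 2.2 completes the proof. //

## 4. Stationary Point Problems on a Cartesian Product

Let $K=K_1\times K_2$, where $K_1$ is a polytope. Condition 6.3 of [DLTY] has two alternatives. The first never occurs, since a continuous function has a stationary point on any nonempty polytope. The second is (I) for the product. Their Theorem 6.4 is thus contained in the case $M=\{0\}$ of Theorem 3.4. The opposite choice $M=C$ gives the following.

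COROLLARY 4.1. Let $K=K_1\times R^l_+$ with $K_1$ a polytope, and let

$$f(u,v)=\big(f_0(u)-\lambda(u)Dg(u)^tv,\ g(u)\big). \tag{4.1}$$

Here $f_0$ is continuous, $\lambda$ is continuous and positive, and the components of $g$ are concave and continuously differentiable. Suppose that $G=\{u\in K_1\mid g(u)\ge0\}$ is nonempty and that, for some $\beta$,

$$\operatorname{dist}(u,G)\le\beta\max\{0,-g_1(u),\dots,-g_l(u)\}\quad\text{on }K_1.$$

Then the algorithm converges.

Proof. Take $M=\{0\}\times R^l_+$. Then $K$ itself is $M$-bounded, and (b) is the assumed bound. For $r=(0,v')$, (3.1) is an equality. If $x$ and $z$ have first components $u$ and $u'$, the left side of (3.2) is

$$\lambda(u)\,v'^tDg(u)(u'-u)\ge\lambda(u)\,v'^t(g(u')-g(u)).$$

So (3.2) holds with $\kappa=\min_{K_1}\lambda$. //

EXAMPLE 4.2. On $K=[-1,1]\times R^2_+$ let

$$f(u,v_1,v_2)=\big(f_0(u)-\tfrac18(1+u^2)(v_1-v_2),\ u,\ -u\big),$$

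where $f_0$ is any continuous function. Condition 3.3 holds by the preceding proof.

For $x^k=(-1,k,0)$ we have $(x^k-z)^tf(x^k)\le-k/2+O(1)$, uniformly for bounded $z\in K$. The vectors $r$ in Definition 3.1(2) are positive multiples of $(0,1,0)$, and they satisfy $r^tf(x^k)<0$. So the sequence is critical, and (I), (II) and (III) all fail.

## 5. Polynomial Functions That Are Monotone at Infinity

In section 4 the multiplier cone was visible in the formula for $f$. We now show that a single inequality forces a polynomial function to have this structure.

DEFINITION 5.1. A function $f$ is *monotone at infinity* on an open convex set $X$ if, for every $y\in X$,

$$\liminf_{x\in X,\ \|x\|\to\infty}\frac{(x-y)^t(f(x)-f(y))}{\|x\|}\ge0. \tag{5.1}$$

The class contains all monotone functions and is closed under addition. Condition (5.1) is no restriction on differences $f(x)-f(y)$ with $x$ and $y$ both in a bounded set, and the functions may be far from monotone.

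As an example, take (4.1) with $\lambda=1$, any polyhedron $K_1$, and concave polynomials $g_j$. Let $f_0$ be a nonconstant polynomial function whose leading homogeneous part $f_0^\infty$ satisfies $r^tf_0^\infty(r)>0$ for every nonzero recession direction $r$ of $K_1$. By concavity, the numerator of (5.1) at $x=(u,v)$ and $y=(u',v')$ with $v,v'\ge0$ is at least $(u-u')^t(f_0(u)-f_0(u'))$. For fixed $u'$ this is bounded below when $u$ stays within distance one of $K_1$. So $f$ is monotone at infinity on the product of the open unit neighbourhood of $K_1$ and the open orthant.

In this section and the next, $f:R^n\to R^n$ is a polynomial function that is monotone at infinity on $X$, and $K$ lies in the closure $\bar X$. Then $X+C\subset X$. By continuity, $x$ may range over $\bar X$ in (5.1). Define

$$W=\{r\mid(Df(x)+Df(x)^t)r=0\text{ for all }x\in R^n\},\qquad M=C\cap W,\qquad g_r(x)=r^tf(x).$$

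The subspace $W$ is found from the coefficients of $f$ by solving linear equations, and $M$ is a polyhedral cone. From now on $\Omega$ and $e$ refer to this cone.

LEMMA 5.2. Let $r,r'\in W$. Then $r'^t\nabla g_r$ is constant, and for all $x$,

$$g_r(x+r)=g_r(x),\qquad\nabla g_r(x+r')=\nabla g_r(x),\qquad f(x+r)=f(x)-\nabla g_r(x). \tag{5.2}$$

If $r\in M$, then $g_r$ is concave on $\bar X$ and

$$(p+r-z)^tf(p+r)\ge(p-z)^tf(p)+g_r(z)\quad\text{for }p,z\in\bar X. \tag{5.3}$$

Moreover, $M$ is a multiplier cone.

Proof. Write $\partial_r$ for the derivative in the direction $r$. Membership of $W$ means $\partial_rf=-\nabla g_r$. Put $\psi=\partial_{r'}g_r=r^tDf\,r'$. Then $\partial_rg_{r'}=-\psi$, and so

$$\nabla\psi=-\partial_{r'}\partial_rf=-\partial_r\partial_{r'}f=\nabla\partial_rg_{r'}=-\nabla\psi .$$

Thus $\psi$ is constant and $\partial_{r'}\nabla g_r=0$. For $r'=r$ we have $\psi=-\psi=0$. Integration along $r$ and $r'$ gives (5.2).

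Let $r\in M\setminus\{0\}$ and $p,y\in X$. By (5.2), the numerator of (5.1) at $x=p+sr$ equals

$$(p-y)^t(f(p)-f(y))+s\,[\,g_r(p)+\nabla g_r(p)^t(y-p)-g_r(y)\,].$$

Letting $s\to\infty$ shows that the bracket is nonnegative. So $g_r$ is concave on $X$, and hence on $\bar X$.

The left side of (5.3) equals $(p-z)^tf(p)+g_r(p)+\nabla g_r(p)^t(z-p)$, so (5.3) follows from concavity. Finally, (3.1) is an equality. The left side of (3.2) is $\nabla g_r(x)^t(z-x)\ge g_r(z)-g_r(x)$, so we may take $\kappa=1$. //

The next lemma turns information along one sequence into an identity on all of $R^n$. It is related to the local-to-global properties of convex polynomials used in [BK] and [SSW].

LEMMA 5.3. Let $z\in X$. Suppose $x^k\in K$, $\|x^k\|\to\infty$, $x^k/\|x^k\|\to r$ and $(x^k-z)^tf(x^k)\le0$. Then $r\in M$.

Proof. We know that $r\in C$. The affine functions

$$\ell_k(y)=(x^k-y)^tf(x^k)/\|x^k\|$$

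satisfy $\ell_k(z)\le0$. By (5.1), $\liminf\ell_k(y)\ge g_r(y)$ for every $y\in X$. Apply this to the $2n$ points obtained by moving $z$ a small fixed distance both ways along each coordinate axis. It follows that $\ell_k(z)$ and $f(x^k)/\|x^k\|$ are bounded.

A subsequence of $\ell_k$ therefore converges to an affine function $\ell$ with $g_r\le\ell$ on $X$. The function $\ell$ is constant along $r$, because

$$-r^t\nabla\ell=\lim\ \ell_k(z)/\|x^k\|=0.$$

Fix $p\in X$. For $s\ge0$, the polynomial $s\mapsto g_r(p+sr)$ is bounded above by $\ell(p)$. It is bounded below by (5.1) with $y=p$. Hence it is constant. Now (5.1) with $x=p+sr$ reads

$$\liminf_{s\to\infty}\ (p-y)^tf(p+sr)/s\ \ge\ g_r(y)-g_r(p)\quad\text{for all }y\in X.$$

Moving $y$ from $p$ both ways along each axis shows that $f(p+sr)/s$ stays bounded as $s\to\infty$. Since $f$ is polynomial, $f(p+sr)=f(p)+sDf(p)r$. Consequently

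$$g_r(y)\le g_r(p)-(y-p)^tDf(p)r\quad\text{for all }y\in X.$$

Equality holds at the interior point $y=p$, so $Df(p)^tr=\nabla g_r(p)=-Df(p)r$. This polynomial identity holds on the open set $X$, and hence everywhere. Thus $r\in W$. //

LEMMA 5.4. If $z\in\Omega\cap X$, then $\{x\in K\mid(x-z)^tf(x)\le0\}$ is $M$-bounded.

Proof. We use the least norm argument of [BO]. For $x$ in this set, let $p(x)$ be the point of least norm in $K\cap(x-M)$. By (5.3) and $z\in\Omega$,

$$(p(x)-z)^tf(p(x))\le0.$$

Suppose that $p^k=p(x^k)$ goes to infinity. We may assume $p^k/\|p^k\|\to r$. By Lemma 5.3, $r\in M$. By (2.1), $p^k-r$ lies in $K\cap(x^k-M)$ for large $k$. It is also shorter than $p^k$ for large $k$, because $r^tp^k\to\infty$. This is a contradiction, so the points $p(x)$ form a bounded set. //

## 6. A Necessary and Sufficient Condition

Let $c_1,\dots,c_N$ be the functions $b_i-a_i^tx$ together with the functions $g_{r_j}$ for the generators $r_j$ of $M$. Then $\Omega$ is the solution set of

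$$c_i(x)\ge0,\qquad i=1,\dots,N. \tag{6.1}$$

Each $c_i$ is a polynomial that is concave on $\bar X$, so $\Omega$ is convex. By Lemma 5.2, $c_i$ is affine on every translate of $W$, with a slope independent of the translate. Its gradient is invariant under $W$, and so is bounded on any set within bounded distance of $W$.

Suppose that $\Omega$ meets $X$, and fix a relative interior point $z^0$ of $\Omega$. Then $z^0\in X$. Let $E=\{i\mid c_i(z^0)=0\}$. Let $T$ be the linear subspace parallel to the affine hull of $\Omega$, and put

$$\Lambda=\{d\mid\nabla c_i(z^0)^td\ge0\text{ for all }i\in E\}.$$

The tangent cone of $\Omega$ at $z^0$ is $T$, and $T\subset\Lambda$. We say that (6.1) satisfies *Abadie's constraint qualification* [A] if $\Lambda=T$. The next lemma shows that this does not depend on the choice of $z^0$.

LEMMA 6.1. For $i\in E$ we have $c_i=0$ and $\nabla c_i=\nabla c_i(z^0)$ on $z^0+T$.

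Proof. A nonnegative concave function on $\Omega$ that vanishes at a relative interior point vanishes on $\Omega$. Being a polynomial, $c_i$ then vanishes on $z^0+T$.

The function $c_i(y)-\nabla c_i(z^0)^t(y-z^0)$ is nonpositive on $X$ and zero on $z^0+T$. Its gradient therefore vanishes on $X\cap(z^0+T)$. As the gradient is polynomial, it vanishes on all of $z^0+T$. //

The connection between Abadie's qualification and local error bounds for convex inequalities is due to Li [L]. We need a bound that is uniform along $M$. The second step of its proof uses Robinson's convex combination [R1].

LEMMA 6.2. If $\Lambda=T$, then part (b) of Condition 3.3 holds.

Proof. Let $x=p+r$, with $p\in K$ bounded, $r\in M$, and $e=e(x)$ bounded. The constants below depend only on these bounds and on the data. We have $c_i(x)\ge-e$ for all $i$.

First, since $\Lambda=T$, the linear system

$$A^ty\le b,\qquad\nabla c_i(z^0)^t(y-z^0)\ge0\quad(i\in E)$$

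describes $K\cap(z^0+T)$. By concavity, $x$ violates it by at most $e$. Hoffman's bound gives $x'\in K\cap(z^0+T)$ with $\|x'-x\|=O(e)$. The gradients of the $c_i$ are bounded between $x$ and $x'$. Hence $c_i(x')\ge-\beta e$ for all $i$ and some constant $\beta$.

Next, fix $\sigma>0$ with $c_i(z^0)\ge\sigma$ for all $i\notin E$. Put

$$\theta=\frac{\beta e}{\sigma+\beta e},\qquad z'=(1-\theta)x'+\theta z^0.$$

Then $c_i(z')=0$ for $i\in E$ by Lemma 6.1, and $c_i(z')\ge0$ for $i\notin E$ by concavity. So $z'\in\Omega$.

Finally, $z'$ may be far from $x$, but $x''=z'+\theta r$ is close to it:

$$x''-x=(1-\theta)(x'-x)+\theta(z^0-p)=O(e).$$

Hence $c_i(x'')\ge-O(e)$. The inequalities $c_i(x''+v)\ge0$ in the unknown $v\in W$ are linear, with a fixed coefficient matrix. They have the solution $v=-\theta r$. By Hoffman's bound they have a solution $v=O(e)$. Then $x''+v$ lies in $\Omega$, at distance $O(e)$ from $x$. //

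THEOREM 6.3. Let $f$ be a polynomial function that is monotone at infinity on an open convex set $X$. Suppose that $K\subset X$ or, more generally, that $K\subset\bar X$ and $\Omega$ is empty or meets $X$. Then the following are equivalent.

(1) For every $q$ orthogonal to $M$, and every choice of $\gamma$ and $B$, the algorithm converges for $f+q$.

(2) For every $q$ orthogonal to $M$, the function $f+q$ has a stationary point on $K$.

(3) The system (6.1) is consistent and satisfies Abadie's constraint qualification.

When they hold, the outer points of each of these functions $f+q$ form a bounded set.

Proof. Adding a vector $q$ orthogonal to $M$ changes none of (5.1), $W$, $M$ and the functions $c_i$.

Assume (3). We apply the preceding lemmas to $f+q$. By Lemma 5.2, $M$ is a multiplier cone. By Definition 3.1(1) with $Z=\{z^0\}$ and Lemma 5.4, every critical sequence is $M$-bounded. Lemma 6.2 gives (b). Theorem 3.4 now yields (1) and the last assertion.

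We saw in section 2 that (1) implies (2).

Assume (2). The stationary points of all the functions $f+q$ lie in $\Omega$. So $\Omega$ is nonempty and meets $X$. Let $d\in\Lambda$. We first show that

$$d\in T+\operatorname{span}M. \tag{6.2}$$

Otherwise there is a vector $q$ orthogonal to $T$ and to $M$ with $q^td=-1$. For $k=1,2,\dots$, let $x^k$ be a stationary point of $f+kq$. Since $x^k-z^0\in T$,

$$(x^k-z^0)^tf(x^k)=(x^k-z^0)^t(f(x^k)+kq)\le0 .$$

By Lemma 5.4, $x^k=p^k+r^k$ with $p^k\in K$ bounded and $r^k\in M$.

As $x^k\pm r^k\in K$, stationarity gives $g_{r^k}(x^k)=0$. Write $r^k$ as a nonnegative combination of the generators $r_j$. Since $x^k\in\Omega$, only generators with $g_{r_j}(x^k)=0$ can have a positive coefficient. By (5.2),

$$f(x^k)=f(p^k)-\nabla g_{r^k}(x^k).$$

Moreover, $f(x^k)+kq$ is a nonnegative combination of the vectors $-a_i$ of the constraints binding at $x^k$. Together these facts give

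$$f(p^k)+kq=\sum_i\lambda_i^k\nabla c_i(x^k),\qquad\lambda^k_i\ge0,\qquad\lambda_i^kc_i(x^k)=0. \tag{6.3}$$

Take the inner product of (6.3) with $z^0-x^k$. By concavity, and because $(r^k)^tf(p^k)=g_{r^k}(x^k)=0$,

$$\sum_i\lambda_i^kc_i(z^0)\le(z^0-x^k)^tf(p^k)=(z^0-p^k)^tf(p^k).$$

The right side is bounded, so $\lambda_i^k$ is bounded for $i\notin E$.

Now take the inner product of (6.3) with $d$. The terms with $i\in E$ are nonnegative by Lemma 6.1, and $\nabla c_i(x^k)=\nabla c_i(p^k)$ for all $i$. Therefore

$$d^tf(p^k)-k\ge\sum_{i\notin E}\lambda_i^k\nabla c_i(p^k)^td .$$

The left side tends to $-\infty$, while the right side is bounded. This proves (6.2).

Write $d=d'+v$ with $d'\in T$ and $v\in\operatorname{span}M\subset W$. By Lemma 6.1, $v\in\Lambda$. Each $c_i$ is affine along $v$, so

$$c_i(z^0+sv)=c_i(z^0)+s\nabla c_i(z^0)^tv\ge0$$

for all $i$ and small $s>0$. Hence $z^0+sv\in\Omega$, so $v\in T$ and $d\in T$. Thus $\Lambda=T$. //

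COROLLARY 6.4. Under the hypotheses of Theorem 6.3, suppose that $g_r$ is affine for every $r\in M$. Then the algorithm converges for $f$ if and only if $f$ has a stationary point on $K$, and this holds if and only if the linear system (6.1) is consistent. The functions $g_r$ are affine in particular when $f$ is the sum of a gradient and an affine function.

Proof. A consistent linear system satisfies Abadie's qualification, so consistency implies convergence. Convergence gives a stationary point, and a stationary point solves (6.1). For the last statement, $Df-Df^t$ is constant, and $2\nabla g_r=(Df^t-Df)r$ for $r\in W$. //

Megiddo's example [Me] is

$$f(u,v)=\big(1+2(u-1)v,\ -(u-1)^2\big)\quad\text{on }R^2_+.$$

Here $X$ is the open quadrant and $\Omega=\{1\}\times R_+$, and Abadie's qualification fails. In such a case the theorem says that some admissible $q$ gives an unsolvable problem. It does not decide convergence for an individual $q$.

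The hypothesis that $f$ is polynomial cannot be dropped. The function $f(x)=-\exp(-x)$ on $K=R_+$ is monotone on $R$, with $M=\{0\}$ and $\Omega=K$, but it has no stationary point.

Nor can we drop the requirement that $\Omega$ meet $X$. On $K=R^3_+$, the function

$$f(x)=\big(x_1-\tfrac12x_2^2+x_3,\ x_1x_2-1,\ -x_1\big)$$

has $Df+Df^t=\operatorname{diag}(2,2x_1,0)$, so it is monotone on the open orthant. The system (6.1) is linear and $\Omega=\{x\in K\mid x_1=0\}$. But $f_2=-1$ on $\Omega$, so there is no stationary point.

## 7. Linear and Quadratic Stationary Point Problems

A matrix $Q$ is copositive plus on $C$ if $r^tQr\ge0$ for all $r\in C$, with equality only when $(Q+Q^t)r=0$. For affine functions, Definition 5.1 reduces to exactly this property.

LEMMA 7.1. Let $X=\{x\mid\operatorname{dist}(x,K)<1\}$. The function $Qx+q$ is monotone at infinity on $X$ if and only if $Q$ is copositive plus on $C$.

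Proof. Fix $y\in X$. For $x\in X$ we can write $x-y=r+a$ with $r\in C$ and $a$ bounded. The numerator of (5.1) is then

$$r^tQr+a^t(Q+Q^t)r+a^tQa.$$

Let $Q$ be copositive plus, and take a sequence with $\|x\|\to\infty$ and $r/\|r\|\to\bar r$. If $\bar r^tQ\bar r>0$, the quotient in (5.1) tends to $+\infty$. Otherwise $(Q+Q^t)\bar r=0$, so the first term is nonnegative and the other two are $o(\|x\|)$.

Conversely, apply (5.1) along $x=p+sr$ with $p\in X$ and $r\in C\setminus\{0\}$. This gives $r^tQr\ge0$. In case of equality it gives $(p-y)^t(Q+Q^t)r\ge0$ for all $p,y\in X$. Since $X$ is open, $(Q+Q^t)r=0$. //

Lemma 7.3 of [DLTY] therefore follows from the case of degree one in Theorem 6.3. In degree two there is also an exact criterion that does not use Definition 5.1.

THEOREM 7.2. Let $f$ be any polynomial function of degree at most two. Then the following are equivalent.

(1) The algorithm converges on every nonempty polyhedron contained in $K$, for every choice of $\gamma$ and $B$.

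(2) The function $f$ has a stationary point on every half line contained in $K$.

(3) For each $p\in K$ and $r\in C$, $r^tf(p+sr)\ge0$ for all sufficiently large $s$.

Proof. A half line is a polyhedron, so (1) implies (2). If (3) fails, the polynomial $r^tf(p+sr)$ is negative for all $s$ beyond some $s_0$. Then there is no stationary point on $\{p+sr\mid s\ge s_0\}$. So (2) implies (3).

Property (3) passes to subpolyhedra. By Theorem 3.4 with $M=\{0\}$, it remains to show that (3) excludes a critical sequence $x^k$ in $K$. Suppose there is one.

Write $x^k=p^k+r^k$ with $p^k\in K$ bounded and $r^k\in C$. We may assume that $p^k\to p$ and $x^k/\|x^k\|\to r$. Let $F$ be the homogeneous quadratic part of $f$. By (3), $d^tF(d)\ge0$ for all $d\in C$. By Definition 3.1(1), for large $k$,

$$0>(r^k)^tf(x^k)=(r^k)^tf(p^k)+(r^k)^tDf(p^k)r^k+(r^k)^tF(r^k).$$

Dividing by $\|r^k\|^3$ and passing to the limit gives $r^tF(r)=0$. Dropping the last term, which is nonnegative, and dividing by $\|r^k\|^2$ gives $r^tDf(p)r\le0$.

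Put $g(y)=r^tf(y)$ and $\mu(y)=r^tDf(y)r$. The function $\mu$ is affine, and

$$g(y+sr)=g(y)+s\mu(y).$$

By (3), $\mu\ge0$ on $K$, and $g\ge0$ on $K_0=\{y\in K\mid\mu(y)\le0\}$. The set $K_0$ contains $p$.

For $y\in K$, the nearest point of $K_0$ has norm at most $2\|y\|+\|p\|$. By Hoffman's bound it lies at distance $O(\mu(y))$ from $y$. Since $\nabla g$ is affine, there is a constant $\beta$ with

$$g(y)\ge-\beta(1+\|y\|)\,\mu(y)\quad\text{for all }y\in K.$$

Choose $\theta\in(0,1)$ with $\theta>\beta(1-\theta)$, and put $y^k=x^k-\theta\|x^k\|r$. By (2.1), $y^k\in K$ for large $k$. Also $y^k/\|x^k\|\to(1-\theta)r$, so $\varphi(y^k)<\varphi(x^k)$ for large $k$. Definition 3.1(2) then gives $g(x^k)<0$. On the other hand, for large $k$,

$$g(x^k)=g(y^k)+\theta\|x^k\|\mu(y^k)\ge\big(\theta\|x^k\|-\beta(1+\|y^k\|)\big)\mu(y^k)\ge0.$$

This is a contradiction. //

In particular, the algorithm converges for the Karush-Kuhn-Tucker problem of any linearly constrained cubic program whose objective is bounded below on each feasible half line.

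The degree in Theorem 7.2 cannot be raised. Let $f$ be the gradient of the well-known quartic $(x_1x_2-1)^2+x_1^2$, on $K=\{x\mid x_1\ge0,\ x_2\ge1\}$. Property (3) holds because the quartic is nonnegative. If $x_1=0$, then $f_1(x)<0$. If $x_1>0$ and $f_1(x)=0$, then $f_2(x)=-2x_1^2/x_2<0$. So $f$ has no stationary point on $K$.
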